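# Polynomial-Time Learning of Revealing Partially Observable Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially observable system is *revealing* if the statistics of a short stretch of its future determine its state. Such systems can be learned from polynomially many episodes, but the known algorithms call a non-convex maximum likelihood oracle, run in super-polynomial time, or assume more about the dynamics. We show that estimation takes only polynomial time under the revealing condition alone. Our algorithm maintains a sequence model that may abstain, and makes it accurate in total variation for any stream of adaptively chosen policies. The total number of episodes is polynomial and does not depend on the length of the stream. As a consequence, revealing hidden Markov models can be learned from independent sequences in polynomial time, with no assumption on the transitions or the initial distribution. Reinforcement learning in multi-step revealing POMDPs and well-conditioned predictive state representations reduces in polynomial time to non-optimistic planning.

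## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) must learn a model whose state it never sees, and then plan in that model. Planning is hard even when the model is known. In this work we ask whether learning the model is a second computational obstacle, in the standard settings where it is statistically easy.

**Existing guarantees for revealing systems.** Polynomial sample complexity is known for undercomplete POMDPs (Jin et al., 2020), multi-step weakly revealing POMDPs (Liu et al., 2022), and well-conditioned predictive state representations, or PSRs (Zhan et al., 2023; Liu et al., 2023; Chen et al., 2023). These algorithms optimize over non-convex sets of models. Huang et al. (2024) replace optimistic planning by a bonus, but keep a maximum likelihood oracle.

Golowich et al. (2022b) remove all oracles for one-step observable POMDPs, using quasi-polynomial time and samples. Cai et al. (2024) obtain polynomial sample complexity in quasi-polynomial time when the hidden state is visible during training. The lower bound that justifies these running times concerns planning (Golowich et al., 2022a). It says nothing about estimation, or about systems without actions.

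**Polynomial-time estimation.** Without actions, the problem is to learn a hidden Markov model (HMM). Spectral methods do so in polynomial time when the emissions *and the transitions* are well conditioned and no state is too rare (Mossel and Roch, 2006; Hsu et al., 2012). Their extensions to overcomplete models need well-conditioned windows of both the past and the future (Huang et al., 2016; Sharan et al., 2017). Kakade et al. (2023) and Liu and Moitra (2025) weaken or remove such conditions, but their learners query the process conditionally on chosen histories. To our knowledge, it was open whether an HMM with well-conditioned emissions and arbitrary transitions can be learned from independent sequences in polynomial time.

**Contribution.** We give an oracle-free, polynomial-time algorithm that learns any revealing system, in the sense of Theorem 1. It answers the question on HMMs affirmatively, also for multi-step revealing models. It also removes both the likelihood oracle and optimistic planning from reinforcement learning in revealing systems.

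The analysis has two new ingredients. First, the model predicts by solving a least-squares problem over the entire observed history, which makes errors add over time instead of multiplying. Second, an exact identity turns the solutions of large cost into a statistic that exposes a direction missing from the data.

Several components are classical. Fitting a whole path by least squares is the principle of smoothing (Rauch et al., 1965). Abstention, and its use for exploration, come from R-max and KWIK learning (Brafman and Tennenholtz, 2002; Li et al., 2008). Hefny et al. (2015) view functions of the past as instrumental variables, and Angluin (1987) enlarges a model using the points where it fails. We measure progress by the inverse-covariance norm of an *averaged* feature, as Zanette et al. (2020) do for linear value functions, and we count updates with a determinant potential (Abbasi-Yadkori et al., 2011).

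## 2 Preliminaries and Intuition

There are $O$ observations and $A$ actions. At step $h$ the agent sees $o_h$ and then plays $a_h$. We write $x_h=(o_h,a_h)$ and $\tau_h=x_1\cdots x_h$. Episodes have a finite length $H'\ge H$, and we model their first $H$ steps.

The environment is given by conditional laws $P(o\mid\tau)$, and a policy by conditional laws $\pi(a\mid\tau,o)$ that we can sample at any history. Let
$$P(\tau_h)=\prod_{t\le h}P(o_t\mid\tau_{t-1}),\qquad \pi(\tau_h)=\prod_{t\le h}\pi(a_t\mid\tau_{t-1},o_t),$$
and let $P(\tau o)=P(\tau)P(o\mid\tau)$. For a continuation $\omega$ of $\tau$, $\pi(\omega\mid\tau)$ is the product of the action probabilities along $\omega$. Trajectories have law $P^\pi(\tau_H)=\pi(\tau_H)P(\tau_H)$.

Unmarked norms are Euclidean or operator norms, and $\|w\|_{\Sigma^{-1}}^2=w^\top\Sigma^{-1}w$. The notation $\widetilde O$ hides logarithms of all parameters. Running time counts real arithmetic operations, including square roots.

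**Revealing systems.** An *experiment at level $h$* is a randomized procedure that takes control after step $h$, does not look at the first $h$ steps, interacts with the rest of the episode, and returns an output.

**Assumption 1.** For each $h\in\{0,\dots,H-1\}$ the learner has an experiment, the *probe*, whose output $f\in\mathbb R^d$ has first coordinate $1$ and satisfies $\|f\|\le2$. Let $\psi(\tau)=\mathbb E[f\mid\tau]$. There is a known $\kappa\ge1$ such that
$$\Big|\sum_\tau c_\tau\,\mathbb E[Y\mid\tau]\Big|\le\kappa\,\Big\|\sum_\tau c_\tau\,\psi(\tau)\Big\|$$
for all real coefficients $c_\tau$ on the length-$h$ histories with $P(\tau)>0$, and all level-$h$ experiments with output $Y\in[-1,1]$.

At level $H$ the probe just returns $e_1$. Assumption 1 is a form of the usual well-conditioning of PSRs (Liu et al., 2023; Chen et al., 2023). For a PSR, the probe runs a uniformly random core test and reports its outcome.

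Consider now a POMDP with $S$ states. Let $\mathbb M_h$ be the matrix whose entry $(\sigma,s)$, for $\sigma=(o_h,a_h,\dots,o_{h+m-1})$, is the probability of the observations in $\sigma$ given $s_h=s$ and the actions in $\sigma$. The POMDP is *$m$-step $\alpha$-weakly revealing* if $\|\mathbb M_h\mu\|\ge\alpha\|\mu\|$ for all $\mu\in\mathbb R^S$ and $h\le H'-m+1$ (Liu et al., 2022). It is *$\gamma$-observable* if its emission matrices satisfy $\|\mathbb O_h(b-b')\|_1\ge\gamma\|b-b'\|_1$ for all distributions $b,b'$.

**Proposition 1.** For an $m$-step $\alpha$-weakly revealing POMDP, there are efficiently computable random probes that satisfy Assumption 1 with probability $1-\delta$. They have $d\le C(S+\ln(H/\delta))$, for an absolute constant $C$, and
$$\kappa=\begin{cases}2A^{m-1}\sqrt S/\alpha&\text{if }H'\ge H+m-1,\\ 2A^{m-1}\max\{\sqrt S/\alpha,\ (OA)^{m/2}\}&\text{in general.}\end{cases}$$
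A $\gamma$-observable POMDP is one-step weakly revealing with $\alpha=\gamma/(3\sqrt O)$.

**The unknown subspaces.** Let $y(\tau)=P(\tau)\psi(\tau)$, with $y(\tau)=0$ when $P(\tau)=0$. Stack this vector with its successors:
$$z(\tau)=\big(y(\tau),\,(y(\tau x))_x\big)\in\mathbb R^D,\qquad D=d(1+OA).$$
We denote the blocks of $w\in\mathbb R^D$ by $w[\varnothing]$ and $w[x]$. Fix an action $a_0$ and define the readout $Q:\mathbb R^D\to\mathbb R^O$ by $(Qw)(o)=e_1^\top w[(o,a_0)]$. Then $(Qz(\tau))(o)=P(\tau o)$.

Let $\mathcal V_t$ and $\mathcal Z_t$ be the spans of $y(\tau)$ and of $z(\tau)$ over histories of length $t$. The subspace $\mathcal Z_t$ is the graph of the observable operators (Jaeger, 2000), so it encodes the dynamics at step $t+1$.

We can take a noisy *measurement* of $z$ after a real history $\tau_t$. Choose $j$ uniformly among $\varnothing$ and the $A$ actions.

- If $j=\varnothing$, run the level-$t$ probe and put $(A+1)f$ in block $\varnothing$.
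- Otherwise observe $o$, play $j$, run the level-$(t+1)$ probe, and put $(A+1)f$ in block $(o,j)$.

All other blocks are zero. The resulting vector $X$ satisfies
$$\mathbb E[X\mid\tau_t]=z(\tau_t)/P(\tau_t),\qquad\|X\|\le4A.\tag{1}$$
Hence $\mathbb E[XU^\top]$ has its columns in $\mathcal Z_t$ whenever the random vector $U$, the *instrument*, is independent of $X$ given $\tau_t$.

**Two difficulties.** Without conditions on the transitions, some directions of $\mathcal Z_t$ are too weak to estimate. A recursive filter pushes its errors into those directions, where its estimated operators are unreliable. The direct analysis then loses a polynomial factor at every step. Discarding weak directions can itself cause large errors (Kulesza et al., 2014).

In addition, the natural instrument is the predictive state $\psi(\tau)$, which is the very thing we are trying to learn. We address the first difficulty by refitting the whole path before each prediction. The same fit supplies the instruments.

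## 3 Algorithm

Given $\epsilon,\delta\in(0,1)$, set
$$R=\frac{3dH}{\sqrt\epsilon},\qquad\theta=\frac{\epsilon}{3\kappa dOH^2},\qquad\lambda=\frac{\theta^2}{2R^2}.$$
Let $K=\widetilde O(dH)$ be the least positive integer with $2^K>(136A^2K/\lambda)^{dH}$. Set
$$\eta=\sqrt{\lambda/K},\qquad n=\big\lceil256A^2\eta^{-2}\ln(4KH/\delta)\big\rceil.$$

**The model.** The algorithm stores positive definite matrices $\Sigma_0,\dots,\Sigma_{H-1}\in\mathbb R^{D\times D}$, initially $\lambda I$, with Cholesky factorizations $\Sigma_t=L_tL_t^\top$. They define a model $\widehat P$ by recursion on the length of the history.

Write $\widehat P(\tau_h)=\prod_{t\le h}\widehat P(o_t\mid\tau_{t-1})$, and call $\tau$ *live* if $\widehat P(\tau)>0$. For a live history $\tau=\tau_h$ with $h<H$, solve
$$\begin{aligned}c(\tau)^2=\min_{w_0,\dots,w_h\in\mathbb R^D}\ &\sum_{t=0}^h\|w_t\|^2_{\Sigma_t^{-1}}\\ \text{subject to }\ &e_1^\top w_0[\varnothing]=1,\\ &w_{t-1}[x_t]=\widehat P(o_t\mid\tau_{t-1})\,w_t[\varnothing]\quad(1\le t\le h).\end{aligned}\tag{2}$$
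The program is always feasible, because the unknown vectors
$$w_t^\star=z(\tau_t)/\widehat P(\tau_t)\tag{3}$$
satisfy its constraints. Let $w_0(\tau),\dots,w_h(\tau)$ be the unique minimizer.

- If $c(\tau)>R$, the history is *rejected*. The model emits the abstention symbol $\bot$ and stops, so $\widehat P(o\mid\tau)=0$ for all $o$.
- Otherwise the history is *accepted*. Then $\widehat P(\cdot\mid\tau)$ is the positive part of $Qw_h(\tau)$, normalized to sum to one. It is uniform if the positive part is zero.

We write $\widehat P^\pi$ for the law of a run of $\pi$ in the model, and $\widehat P^\pi(\bot)$ for the probability that the run abstains.

> **Algorithm 1.** $\mathrm{Refine}(\pi)$. The matrices and counters persist between calls.
>
> 1. **Test.** If this is the $j$-th test overall, run $\pi$ in the model $\lceil\ln(8j^2/\delta)/(2\epsilon^2)\rceil$ times. Let $\hat p$ be the fraction of runs that abstain. If $\hat p<2\epsilon$, return $\widehat P$.
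> 2. **Collect.** For each $t=0,\dots,H-1$, repeat the following $n$ times.
>    - Run $\pi$ in the environment for $t$ steps, obtaining $\tau_t$, and take a measurement $X$.
>    - If $\tau_t$ is live, continue from $\tau_t$ with $\pi$ *in the model*, using fresh randomness.
>    - If this simulation reaches a rejected history $\tau$, possibly $\tau_t$ itself, set $U=L_t^{-1}w_t(\tau)/c(\tau)$. In all other cases set $U=0$.
>
>    Let $\widehat N_t$ be the average of the $n$ matrices $XU^\top/\sqrt{\hat p}$.
> 3. **Update.** Replace every $\Sigma_t$ by $\Sigma_t+\widehat N_t\widehat N_t^\top$. If this is the $K$-th update overall, halt with failure. Otherwise go to step 1.

## 4 Main Result

**Definition 1 (Soundness).** A model is *sound* if, for every policy $\pi$, the laws $P^\pi$ and $\widehat P^\pi$ can be coupled so that the following holds with probability at least $1-\epsilon$. The model's run either equals the real trajectory, or is a prefix of it followed by $\bot$.

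A sound model satisfies $\mathrm{TV}(P^\pi,\widehat P^\pi)\le\widehat P^\pi(\bot)+\epsilon$ for every $\pi$. Its accuracy on a policy can therefore be checked without touching the environment.

**Theorem 1.** Suppose Assumption 1 holds, and call $\mathrm{Refine}$ on any adaptively chosen sequence of policies. The total number of real episodes is at most
$$KHn=\widetilde O\!\left(\frac{\kappa^2d^6A^2O^2H^9}{\epsilon^3}\right).$$
The $i$-th call uses $\mathrm{poly}(\kappa,d,A,O,H,1/\epsilon,\ln(i/\delta))$ operations and calls to the policy and the probes. With probability at least $1-\delta$:

1. fewer than $K=\widetilde O(dH)$ updates occur in total;
2. every model held by the algorithm is sound;
3. every call $\mathrm{Refine}(\pi)$ returns a model with $\widehat P^\pi(\bot)\le3\epsilon$, and hence $\mathrm{TV}(P^\pi,\widehat P^\pi)\le4\epsilon$.

When $A=1$ there is a single policy, and an episode is an independent sample of the process.

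**Corollary 1 (Hidden Markov models).** Consider an $m$-step $\alpha$-weakly revealing HMM with arbitrary, possibly time-varying, transitions and an arbitrary initial distribution. From $\widetilde O(S^7O^2H^9/(\alpha^2\epsilon^3))$ independent sequences of length $H+m-1$, one can learn the law of the first $H$ observations to total variation $\epsilon$, with probability $1-\delta$. Learning, sampling, and evaluating the learned probabilities all take time $\mathrm{poly}(S,O,H,m,1/\alpha,1/\epsilon,\ln(1/\delta))$.

For control, let $r(\tau_H)\in[0,1]$ be a known reward function and let $J(\pi)=\mathbb E_{P^\pi}[r]$. Observed rewards can be included in the observations. A *planner* for a policy class $\Pi$ receives one fixed model and a $[0,1]$-valued reward on its runs. It returns a policy of $\Pi$ that is $\epsilon$-optimal within $\Pi$ for that model.

**Corollary 2 (Reinforcement learning).** Under Assumption 1, each of the following can be done with probability $1-2\delta$, within the episode bound of Theorem 1.

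1. Answer any number of adaptive queries $(\pi,r)$ with an estimate of $J(\pi)$ accurate to $5\epsilon$, in polynomial time per query and with no oracle.
2. Find $\pi\in\Pi$ with $J(\pi)\ge\sup_{\pi'\in\Pi}J(\pi')-6\epsilon$, in polynomial time plus at most $K$ planner calls.
3. Without knowing the reward, find one model with $\mathrm{TV}(P^\pi,\widehat P^\pi)\le5\epsilon$ for all $\pi\in\Pi$, in polynomial time plus at most $K$ planner calls.

| | Assumption | Actions? | Access | Cost of estimation |
|---|---|---|---|---|
| This work | revealing | yes | episodes | polynomial |
| Mossel and Roch (2006); Hsu et al. (2012) | well-conditioned emissions and transitions | no | episodes | polynomial |
| Liu and Moitra (2025) | low rank | no | conditional queries | polynomial |
| Golowich et al. (2022b) | one-step observable | yes | episodes | quasi-polynomial, planning included |
| Liu et al. (2022, 2023); Chen et al. (2023) | revealing | yes | episodes | optimistic likelihood oracle |
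| Huang et al. (2024) | revealing | yes | episodes | likelihood oracle |

*Table 1: The likelihood-based methods have better sample complexity than ours, including a $1/\epsilon^2$ rate. Our improvement over them is computational.*

**Is the revealing condition needed?** Some condition is. General HMMs can encode parity with noise (Mossel and Roch, 2006), so they are believed to be hard to learn from independent samples. Corollary 1 shows that singular transitions and rare states do not cause such hardness on their own.

**Is a planner needed?** For finding near-optimal policies in general, it is. Under the Exponential Time Hypothesis, planning in a known observable POMDP takes super-polynomial time (Golowich et al., 2022a), and any learner yields a randomized planner. The planner plays no part in estimation, since Theorem 1 does not use one. By Corollary 2(1), any policy search method that needs only approximate values in the *true* environment can be run with polynomial overhead and polynomially many episodes.

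## 5 Technical Analysis

We show that accepted histories are predicted accurately, and that frequent abstention forces progress. The proofs omitted here are in Appendix A.

### 5.1 Propagating errors along a path

The solution of (2) at time $t$ depends on observations made after time $t$, and so do its errors. We therefore need to propagate an error that is chosen *after* the continuation is known. This costs a single factor of $d$.

**Lemma 1 (Propagation).** We have $\dim\mathcal Z_t\le d$. For $t\le h<H$ and $\omega=x_{t+1}\cdots x_h$, there is a linear map $F_{t,\omega}:\mathcal V_t\to\mathbb R^O$ with $(F_{t,\omega}\,y(\tau))(o)=P(\tau\omega o)$ for all $\tau$ of length $t$. For every policy $\pi$ and every $\tau_t$,
$$\sum_\omega\pi(\omega\mid\tau_t)\sup_{v\in\mathcal V_t,\ \|v\|\le1}\|F_{t,\omega}v\|_1\le\kappa d.\tag{4}$$

### 5.2 Accepted histories are predicted accurately

Let $E_t$ be the orthogonal projection onto $\mathcal Z_t^\perp$. The measurements put only noise in $\mathcal Z_t^\perp$, so we will be able to maintain the invariant
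$$E_t\Sigma_tE_t\preceq2\lambda I\qquad\text{for all }t.\tag{5}$$
Under (5), every vector in a solution of cost at most $R$ lies within distance $\theta$ of its subspace $\mathcal Z_t$. The solution thus follows the true dynamics up to small perturbations. These are propagated by the *true* maps of Lemma 1, and estimated operators are never multiplied together.

**Lemma 2 (Soundness).** If (5) holds, the model is sound.

### 5.3 Abstention reveals a new direction

Fix the model and a policy $\pi$, and let $p=\widehat P^\pi(\bot)$. Let $M_t=\mathbb E[XU^\top]$ for one level-$t$ repetition in step 2. The next identity holds however inaccurate the model is.

**Lemma 3 (Abstention identity).** The columns of $M_t$ lie in $\mathcal Z_t$, and
$$\sum_{t=0}^{H-1}\mathrm{tr}(L_t^{-1}M_t)=\sum_{\tau\text{ rejected}}\pi(\tau)\widehat P(\tau)\,c(\tau)\ \ge\ Rp.$$

*Proof.* Given $\tau_t$, the vectors $X$ and $U$ are independent. By (1), and since $z(\tau_t)=0$ when $P(\tau_t)=0$,
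$$M_t=\sum_{\tau_t\text{ live}}\pi(\tau_t)\,z(\tau_t)\,\bar U(\tau_t)^\top,$$
where $\bar U(\tau_t)$ is the mean of $U$ over simulations started at $\tau_t$. This proves the first claim.

A simulation started at $\tau_t$ reaches a rejected history $\tau=\tau_t\omega$ with probability $\pi(\omega\mid\tau_t)\widehat P(\tau)/\widehat P(\tau_t)$. Substituting the definition of $U$ and exchanging the sums gives
$$\sum_t\mathrm{tr}(L_t^{-1}M_t)=\sum_{\tau\text{ rejected}}\frac{\pi(\tau)\widehat P(\tau)}{c(\tau)}\sum_{t=0}^{|\tau|}w_t(\tau)^\top\Sigma_t^{-1}\frac{z(\tau_t)}{\widehat P(\tau_t)}.$$
The last factor is the feasible point $w_t^\star$ of (3). The feasible set of (2) is affine, so first-order optimality gives
$$\sum_tw_t(\tau)^\top\Sigma_t^{-1}\big(w_t^\star-w_t(\tau)\big)=0.$$
The inner sum therefore equals $c(\tau)^2$. Finally, $c(\tau)>R$ on rejected histories. ∎

### 5.4 Counting the updates

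Call a test *accurate* if $|\hat p-p|\le\epsilon$. Call an update *accurate* if $\|\widehat N_t-N_t\|_F\le\eta$ for all $t$, where $N_t=M_t/\sqrt{\hat p}$.

**Lemma 4 (One update).** Suppose the current model is sound and an accurate test gives $\hat p\ge2\epsilon$. Conditionally on the past, the ensuing update is accurate with probability at least $1-\delta/(2K)$. If it is accurate, then $\|\widehat N_t\|_F\le7A$ for all $t$, and $\prod_t\det\Sigma_t$ at least doubles.

Each $\Sigma_t$ can grow substantially only inside $\mathcal Z_t$, which has dimension at most $d$. The product of determinants can therefore double only $\widetilde O(dH)$ times. Appendix A.4 makes this precise and proves Theorem 1.

## 6 Discussion

For revealing systems, the estimation problem behind the likelihood oracle can be solved in polynomial time, and planning is the only remaining computational obstacle.

The result has three limitations. The learned model is improper: it is an efficient sequence predictor, and we do not recover transition or emission matrices. The polynomial is large, and we do not know how to obtain the rate $1/\epsilon^2$ or $\sqrt T$ regret with polynomial-time estimation. Finally, the bounds grow with the number of observations, so rich observation spaces are not covered.

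## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- Y. Cai, X. Liu, A. Oikonomou, K. Zhang. Provable partially observable reinforcement learning with privileged information. NeurIPS, 2024.
- F. Chen, Y. Bai, S. Mei. Partially observable RL with B-stability: unified structural condition and sharp sample-efficient algorithms. ICLR, 2023.
- N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022a.
- N. Golowich, A. Moitra, D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. NeurIPS, 2022b.
- A. Hefny, C. Downey, G. Gordon. Supervised learning for dynamical system learning. NeurIPS, 2015.
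- D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.
- Q. Huang, R. Ge, S. Kakade, M. Dahleh. Minimal realization problems for hidden Markov models. *IEEE Transactions on Signal Processing*, 2016.
- R. Huang, Y. Liang, J. Yang. Provably efficient UCB-type algorithms for learning predictive state representations. ICLR, 2024.
- H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 2000.
- C. Jin, S. Kakade, A. Krishnamurthy, Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS, 2020.
- S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang. Learning hidden Markov models using conditional samples. COLT, 2023.
- A. Kulesza, N. R. Rao, S. Singh. Low-rank spectral learning. AISTATS, 2014.
- L. Li, M. Littman, T. Walsh. Knows what it knows: a framework for self-aware learning. ICML, 2008.
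- A. Liu, A. Moitra. Model stealing for any low-rank language model. STOC, 2025.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
- Q. Liu, P. Netrapalli, C. Szepesvári, C. Jin. Optimistic MLE: a generic model-based algorithm for partially observable sequential decision making. STOC, 2023.
- E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 2006.
- H. Rauch, F. Tung, C. Striebel. Maximum likelihood estimates of linear dynamic systems. *AIAA Journal*, 1965.
- V. Sharan, S. Kakade, P. Liang, G. Valiant. Learning overcomplete HMMs. NeurIPS, 2017.
- S. Smale, D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 2007.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Provably efficient reward-agnostic navigation with linear value iteration. NeurIPS, 2020.
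- W. Zhan, M. Uehara, W. Sun, J. Lee. PAC reinforcement learning for predictive state representations. ICLR, 2023.

## A Analysis of the Algorithm

### A.1 Proof of Lemma 1

Suppose $\sum_\tau c_\tau y(\tau)=0$, where $\tau$ ranges over histories of length $t$. Assumption 1, with coefficients $c_\tau P(\tau)$, gives
$$\sum_\tau c_\tau P(\tau)\,\mathbb E[Y\mid\tau]=0$$
for every bounded level-$t$ experiment. We apply this to two experiments.

The first plays the actions of $\omega$ and reports whether it sees the observations of $\omega$ followed by $o$. It gives $\sum_\tau c_\tau P(\tau\omega o)=0$. Hence $F_{t,\omega}$ is well defined.

The second, for $x=(o,a)$, observes $o_{t+1}$, plays $a$, runs the next probe, and returns $\mathbf 1\{o_{t+1}=o\}f_i$. It gives $\sum_\tau c_\tau y(\tau x)=0$. Hence $\zeta\mapsto\zeta[\varnothing]$ is injective on $\mathcal Z_t$, and $\dim\mathcal Z_t\le d$.

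Now fix $v\in\mathcal V_t$, $\pi$ and $\tau_t$. Consider the experiment that acts as $\pi$ would after the fixed history $\tau_t$, records $\omega$ and $o=o_{h+1}$, and returns the sign of $(F_{t,\omega}v)(o)$. Assumption 1 gives
$$\sum_\omega\pi(\omega\mid\tau_t)\|F_{t,\omega}v\|_1\le\kappa\|v\|.$$
Let $(b_i)$ be an orthonormal basis of $\mathcal V_t$. The supremum in (4) is at most $\sum_i\|F_{t,\omega}b_i\|_1$. Applying the last display to each of the at most $d$ basis vectors proves (4). ∎

### A.2 Proof of Lemma 2

For every $\zeta\in\mathcal Z_t$ we have $\zeta[\varnothing]\in\mathcal V_t$, $\zeta[x]\in\mathcal V_{t+1}$, and
$$F_{t,x\omega}\,\zeta[\varnothing]=F_{t+1,\omega}\,\zeta[x],\qquad F_{t,\varnothing}\,\zeta[\varnothing]=Q\zeta.\tag{6}$$
These relations hold for $\zeta=z(\tau)$ by definition and extend by linearity.

*Step 1: one history.* Fix an accepted history $\tau=\tau_h$. Put $W_t=\widehat P(\tau_t)w_t(\tau)$, and split it as $W_t=\zeta_t+\rho_t$ with $\rho_t=E_tW_t$ and $\zeta_t\in\mathcal Z_t$. By (5) we have $\|E_tL_t\|\le\sqrt{2\lambda}$, so
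$$\|\rho_t\|\le\widehat P(\tau_t)\sqrt{2\lambda}\,\|w_t(\tau)\|_{\Sigma_t^{-1}}\le\widehat P(\tau_t)\sqrt{2\lambda}\,R=\theta\,\widehat P(\tau_t).$$

The constraints of (2) say that $W_{t-1}[x_t]=W_t[\varnothing]$. For $t\ge1$ define
$$v_t=\zeta_t[\varnothing]-\zeta_{t-1}[x_t]=\rho_{t-1}[x_t]-\rho_t[\varnothing].$$
The first expression shows that $v_t\in\mathcal V_t$. The second shows that $\|v_t\|\le2\theta\widehat P(\tau_{t-1})$.

For $t=0$, the space $\mathcal Z_0$ is spanned by $z(\varnothing)$. Thus $\zeta_0=\beta z(\varnothing)$, where $\beta=e_1^\top\zeta_0[\varnothing]=1-e_1^\top\rho_0[\varnothing]$. The vector $v_0=\zeta_0[\varnothing]-y(\varnothing)$ therefore lies in $\mathcal V_0$ and satisfies $\|v_0\|\le2\theta$.

Let $\omega_t=x_{t+1}\cdots x_h$. By (6), for $t\ge1$,
$$F_{t,\omega_t}\zeta_t[\varnothing]-F_{t-1,\omega_{t-1}}\zeta_{t-1}[\varnothing]=F_{t,\omega_t}v_t.$$
Sum over $t$, and use $F_{h,\varnothing}\zeta_h[\varnothing]=Q\zeta_h$ and $F_{0,\omega_0}y(\varnothing)=P(\tau\,\cdot)$. This yields
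$$QW_h-P(\tau\,\cdot)=Q\rho_h+\sum_{t=0}^hF_{t,\omega_t}v_t.\tag{7}$$

*Step 2: summing over histories.* Let $\Delta(\tau)$ be the $\ell_1$ norm of (7). We multiply it by $\pi(\tau)$ and sum over accepted histories of length $h$.

Since $\|Q\rho_h\|_1\le\sqrt O\,\theta\widehat P(\tau)$, the first term contributes at most $\sqrt O\,\theta$.

The vector $v_t$ depends on all of $\tau$, but our bound on its norm depends only on $\tau_{t-1}$. By (4), the term with index $t\ge1$ contributes at most
$$2\theta\kappa d\sum_{\tau_t}\pi(\tau_t)\widehat P(\tau_{t-1})\le2\theta\kappa dO.$$
The term with $t=0$ contributes at most $2\theta\kappa d$. As $h+1\le H$,
$$\sum_{\tau_h\text{ accepted}}\pi(\tau_h)\Delta(\tau_h)\le3\theta\kappa dOH=\epsilon/H.\tag{8}$$

*Step 3: normalization.* Let $u$ be the positive part of $QW_h$, so that $u=\|u\|_1\widehat P(\cdot\mid\tau)$. Since $P(\tau\,\cdot)$ is nonnegative, $\|u-P(\tau\,\cdot)\|_1\le\Delta(\tau)$. It follows that
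$$\big\|u-P(\tau)\widehat P(\cdot\mid\tau)\big\|_1=\big|\|u\|_1-P(\tau)\big|\le\Delta(\tau).$$
The triangle inequality gives
$$P(\tau)\,\mathrm{TV}\big(\widehat P(\cdot\mid\tau),P(\cdot\mid\tau)\big)\le\Delta(\tau).\tag{9}$$

*Step 4: coupling.* Run the environment and the model together. While they share an accepted history, couple their next observations maximally, and use the same action if the observations agree. If they share a rejected history, the model stops and the environment continues alone. After a disagreement they continue independently.

The two runs share the history $\tau$ with probability at most $\pi(\tau)P(\tau)$, and only if $\tau$ is live. By (8) and (9), a first disagreement occurs at any given step with probability at most $\epsilon/H$. Summing over the $H$ steps completes the proof. ∎

### A.3 Proof of Lemma 4

*The instrument is rarely nonzero.* Fix $t$. Let $b(\tau_t)$ be the probability that a simulation started at $\tau_t$ abstains, with $b(\tau_t)=0$ if $\tau_t$ is not live. Then
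$$\Pr(U\ne0)\le\sum_{\tau_t}\pi(\tau_t)\widehat P(\tau_t)b(\tau_t)+\sum_{\tau_t}\pi(\tau_t)\big(P(\tau_t)-\widehat P(\tau_t)\big)_+.$$
The first sum is the probability that the model abstains at a history of length at least $t$. By soundness, the second sum is at most $\epsilon$ plus the probability that the model abstains at a shorter history. Hence
$$\Pr(U\ne0)\le p+\epsilon\le\hat p+2\epsilon\le2\hat p.$$

*Concentration.* We have $\|U\|=\|w_t(\tau)\|_{\Sigma_t^{-1}}/c(\tau)\le1$ whenever $U\neq0$. By (1), the matrix $\xi=XU^\top/\sqrt{\hat p}$ satisfies
$$\|\xi\|_F\le4A/\sqrt{2\epsilon},\qquad\mathbb E\|\xi\|_F^2\le32A^2.$$
Put $\ell=\ln(4KH/\delta)$. By Fact 1 in Appendix C, with probability at least $1-\delta/(2KH)$,
$$\|\widehat N_t-N_t\|_F\le\frac{8A\ell}{n\sqrt{2\epsilon}}+8A\sqrt{\frac\ell n}\le\frac{\eta^2}{32\sqrt{2\epsilon}}+\frac\eta2\le\eta.$$
The last step uses $\eta\le\theta\le\sqrt\epsilon$. A union bound over $t$ proves the first claim. For an accurate update, $\|\widehat N_t\|_F\le\sqrt{32}A+\eta\le7A$.

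*Progress.* By Lemma 3, some $t$ has $\mathrm{tr}(L_t^{-1}M_t)\ge Rp/H$. This matrix has rank at most $d$, so its operator norm is at least $Rp/(dH)$. Since $p\ge\hat p-\epsilon\ge\hat p/2$,
$$\|L_t^{-1}N_t\|\ge\frac{R\sqrt{\hat p}}{2dH}\ge\frac{R\sqrt{2\epsilon}}{2dH}>2.$$
Because $\Sigma_t\succeq\lambda I$, an accurate update has $\|L_t^{-1}(\widehat N_t-N_t)\|\le\eta/\sqrt\lambda\le1$. Thus $\|L_t^{-1}\widehat N_t\|\ge1$, and
$$\frac{\det(\Sigma_t+\widehat N_t\widehat N_t^\top)}{\det\Sigma_t}\ge1+\|L_t^{-1}\widehat N_t\|^2\ge2.$$
The other determinants do not decrease. ∎

### A.4 Proof of Theorem 1

*The invariant.* Suppose $k\le K$ updates have occurred and all were accurate. By Lemma 3, each has $E_tN_t=0$, and so $\|E_t\widehat N_t\|_F\le\eta$. Therefore
$$E_t\Sigma_tE_t=\lambda E_t+G_t,\qquad G_t\succeq0,\qquad\mathrm{tr}\,G_t\le K\eta^2=\lambda.\tag{10}$$
This implies (5), so the current model is sound by Lemma 2.

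*The good event.* By Hoeffding's inequality, the $j$-th test is inaccurate with conditional probability at most $\delta/(4j^2)$. If all earlier tests and updates were accurate, the model is sound. Lemma 4 then shows that the next update is inaccurate with conditional probability at most $\delta/(2K)$.

There are at most $K$ updates. The probability that a first inaccuracy ever occurs is thus at most $\sum_j\delta/(4j^2)+\delta/2\le\delta$. Assume from now on that none occurs. Claim 2 follows.

*The number of updates.* Suppose $K$ updates occur. By Lemma 4,
$$\prod_t\det(\Sigma_t/\lambda)\ge2^K\qquad\text{and}\qquad\Sigma_t\preceq(\lambda+49A^2K)I.$$
Write $\Sigma_t$ in blocks along $\mathcal Z_t\oplus\mathcal Z_t^\perp$. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. With (10), this gives
$$\det(\Sigma_t/\lambda)\le(1+49A^2K/\lambda)^d\exp(\mathrm{tr}\,G_t/\lambda)\le(136A^2K/\lambda)^d.$$
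Hence $2^K\le(136A^2K/\lambda)^{dH}$, which contradicts the choice of $K$. This proves claim 1.

*Accuracy.* Every call therefore returns. It does so after an accurate test with $\hat p<2\epsilon$, so $p\le3\epsilon$. Together with soundness, this proves claim 3.

*Resources.* Only step 2 uses real episodes, $Hn$ per update. Since $1/\lambda=162\kappa^2d^4O^2H^6/\epsilon^3$, the total $KHn=\widetilde O(A^2K^2H/\lambda)$ is as stated.

One run of the model solves at most $H$ equality-constrained least-squares problems, each with at most $HD$ variables. The $i$-th call performs at most $K$ tests, each with index $j\le i+K$, and at most $KHn$ further simulations. Its running time is thus polynomial as stated. ∎

## B Proofs of the Consequences

### B.1 Proof of Proposition 1

Fix a level $h$ and let $m'=\min\{m,H'-h\}$. Let $\mathbb M$ be defined like $\mathbb M_{h+1}$, but with windows of $m'$ observations.

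The probe plays uniformly random actions and records the window $\sigma$. It returns $f=(1,g_h(\sigma))$, where the $g_h(\sigma)$ are independent and uniform on $\{\pm k^{-1/2}\}^k$ and $k=d-1$. Thus $\|f\|=\sqrt2$. Each $g_h(\sigma)$ is drawn when first needed and then stored, so the probe is efficient.

Let $\Gamma$ be the matrix with columns $g_h(\sigma)$. Apply Fact 2 to the range of $\mathbb M$, with $k$ of order $S+\ln(H/\delta)$, and take a union bound over levels. With probability $1-\delta$, at every level, $\|\Gamma\mathbb M\mu\|\ge\|\mathbb M\mu\|/2$ for all $\mu$.

Given coefficients $c_\tau$, let $\mu=\sum_\tau c_\tau\Pr(s_{h+1}=\cdot\mid\tau)$. The last $k$ coordinates of $\sum_\tau c_\tau\psi(\tau)$ equal $A^{-(m'-1)}\Gamma\mathbb M\mu$. Hence
$$\|\mathbb M\mu\|\le2A^{m-1}\Big\|\sum_\tau c_\tau\psi(\tau)\Big\|.$$
For an experiment with $|Y|\le1$, we have $\sum_\tau c_\tau\mathbb E[Y\mid\tau]=\sum_s\mu(s)\,\mathbb E[Y\mid s_{h+1}=s]$. We bound this in two cases.

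- If $m'=m$, its absolute value is at most $\|\mu\|_1\le\sqrt S\,\|\mathbb M\mu\|/\alpha$.
- If $m'<m$, the window covers all remaining observations. The sum is then a combination of the entries of $\mathbb M\mu$ with coefficients in $[-1,1]$. Its absolute value is at most $\|\mathbb M\mu\|_1\le(OA)^{m/2}\|\mathbb M\mu\|$.

The second case does not arise when $H'\ge H+m-1$. This gives both values of $\kappa$.

For the last claim, write $\mu=\mu_+-\mu_-\ne0$. Assume without loss of generality that the two parts have masses $q_+\ge q_-$. The vector $(q_-/q_+)\mu_+-\mu_-$ sums to zero and has $\ell_1$ norm $2q_-$. Observability therefore gives
$$\|\mathbb O_h\mu\|_1\ge2\gamma q_--(q_+-q_-).$$
Also $\|\mathbb O_h\mu\|_1\ge q_+-q_-$, because $\mathbb O_h$ preserves sums. Together these yield
$$\|\mu\|\le\|\mu\|_1=2q_-+(q_+-q_-)\le\frac3\gamma\|\mathbb O_h\mu\|_1\le\frac{3\sqrt O}{\gamma}\|\mathbb O_h\mu\|.\qquad∎$$

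### B.2 Proof of Corollary 1

Apply Proposition 1 with $A=1$, so that $d=\widetilde O(S)$ and $\kappa=2\sqrt S/\alpha$. Call $\mathrm{Refine}$ once. Each repetition in step 2 uses one fresh sequence: its prefix is $\tau_t$, and its suffix provides the measurement.

In the returned model, replace an abstention by uniformly random observations for all remaining steps. By the coupling of Definition 1, the resulting distribution is within $4\epsilon$ of the truth. Its conditional probabilities are computed from (2). Rescaling $\epsilon$ and $\delta$ completes the proof. ∎

### B.3 Proof of Corollary 2

Work on the event of Theorem 1. Give reward $1$ to every run that abstains, and let $\widehat J(\pi)$ be the value of $\pi$ in the current model. Soundness implies, for all $\pi$,
$$J(\pi)-\epsilon\le\widehat J(\pi)\le J(\pi)+\widehat P^\pi(\bot)+\epsilon.\tag{11}$$

*Part 1.* On the $i$-th query, call $\mathrm{Refine}(\pi)$. Then $|\widehat J(\pi)-J(\pi)|\le4\epsilon$ by (11). Estimate $\widehat J(\pi)$ from $\lceil\ln(8i^2/\delta)/(2\epsilon^2)\rceil$ runs of the model. By Hoeffding's inequality, all these estimates are accurate to $\epsilon$ with probability at least $1-\delta$.

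*Part 2.* Ask the planner for a policy $\pi$ in the current model, and call $\mathrm{Refine}(\pi)$. Repeat until a call makes no update, which takes at most $K$ rounds. In the last round $\widehat P^\pi(\bot)\le3\epsilon$. For every $\pi'\in\Pi$, (11) gives
$$J(\pi)\ge\widehat J(\pi)-4\epsilon\ge\widehat J(\pi')-5\epsilon\ge J(\pi')-6\epsilon.$$

*Part 3.* Run the same loop with $r\equiv0$, so that $\widehat J(\pi)=\widehat P^\pi(\bot)$. At termination, every $\pi'\in\Pi$ has $\widehat P^{\pi'}(\bot)\le4\epsilon$. Soundness then gives total variation at most $5\epsilon$. ∎

## C Known Results

**Fact 1** (Smale and Zhou, 2007, Lemma 2). Let $\xi_1,\dots,\xi_n$ be i.i.d. in a Hilbert space, with $\|\xi_i\|\le B$ and $\mathbb E\|\xi_i\|^2\le\sigma^2$. With probability at least $1-\delta'$,
$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|\le\frac{2B\ln(2/\delta')}{n}+\sqrt{\frac{2\sigma^2\ln(2/\delta')}{n}}.$$

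**Fact 2** (a special case of Vershynin, 2018, Theorem 4.6.1). There is an absolute constant $C_0$ with the following property. Let $\Gamma$ have $k$ rows and independent entries uniform on $\{\pm k^{-1/2}\}$, and fix a subspace of dimension at most $S$. If $k\ge C_0(S+\ln(2/\delta'))$, then with probability at least $1-\delta'$, every $v$ in the subspace satisfies $\|\Gamma v\|\ge\|v\|/2$.
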